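# Polynomial multipliers and qualification-free exact relaxations for conic minimax convex polynomial programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study feasible conic minimax convex polynomial programs without any regularity condition on the constraints. The constant multiplier in the conic relaxation of Chuong and Vicente-Pérez is replaced by a polynomial mapping with values in the dual cone. We prove that this relaxation is exact at a finite degree for all programs over a given cone if and only if the cone is nice and its exposed faces satisfy a Hölder estimate. The degree does not depend on the objective or on the uncertainty set. For $\rho\times\rho$ matrix constraints of even degree $d$ in $n$ variables, with $r=\min\{\rho,n\}-1\ge2$, the least degree that always suffices lies between $d^{r-1}$ and $d^{r-1}+6d^{r-2}$. A second relaxation is exact, and attained when the optimal value is finite, for every semialgebraic cone. For SOS-convex data over symmetric cones and spectrahedral uncertainty sets, we obtain exact semidefinite programming relaxations of explicit degree.

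**Keywords** Conic programming · Polynomial optimization · Minimax programs · Facial reduction · Nice cones · Duality

## 1 Introduction

Let $\mathcal U\subset\mathbb R^s$ be a nonempty compact convex set, and let
$$f(x,u):=f_0(x)+\sum_{i=1}^s u_if_i(x),\qquad x\in\mathbb R^n,\ u\in\mathcal U,$$
where the $f_i$ are polynomials and $f(\cdot,u)$ is convex for every $u\in\mathcal U$. Given a closed convex cone $K\subset\mathbb R^m$ and a $K$-convex polynomial mapping $G:\mathbb R^n\to\mathbb R^m$, we study the problem
$$\inf_{x\in\mathbb R^n}\Big\{\max_{u\in\mathcal U}f(x,u):G(x)\in-K\Big\}.\tag{$\mathrm P_f$}$$
Its feasible set $\mathcal F$ is always assumed to be nonempty. This model was introduced by Chuong and Vicente-Pérez [5]. It includes convex minimax programs [12], cone-convex polynomial programs [11], and robust programs with an affinely uncertain objective.

Let $\mathcal P$ be the cone of nonnegative polynomials and $K^\oplus$ the dual cone of $K$. Denote by $\mathcal K_k$ the convex cone of polynomial mappings $\lambda:\mathbb R^n\to K^\oplus$ of degree at most $k$. We consider the conic relaxations
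$$\sup_{(u,\lambda,\mu)}\big\{\mu: f(\cdot,u)+\langle\lambda(\cdot),G(\cdot)\rangle-\mu\in\mathcal P,\ u\in\mathcal U,\ \lambda\in\mathcal K_k,\ \mu\in\mathbb R\big\}.\tag{$\mathrm R_f^k$}$$
The relaxation of [5] is $(\mathrm R_f^0)$. The main theorem there [5, Theorem 3.1] states that $\inf(\mathrm P_f)=\sup(\mathrm R_f^0)$ if the set
$$\Omega:=\Big\{(y,z):\exists x\in\mathbb R^n\text{ with }\max_{u\in\mathcal U}f(x,u)\le y,\ z\in G(x)+K\Big\}$$
is closed. This hypothesis is removed in [5] only when $\mathcal U$ is a polytope and $K$ is polyhedral. For other cones $(\mathrm R_f^0)$ can have a gap, as Example 4.1 shows.

Our aim is to remove the hypothesis, and to determine for which cones and at what degree this can be done. We prove the following.

1. Some $(\mathrm R_f^k)$ is exact for every program over $K$ if and only if $K$ is nice and satisfies a Hölder estimate (Theorem 3.1). For semialgebraic cones the condition reduces to niceness, so it holds for all symmetric, spectrahedral and hyperbolicity cones.
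2. For semidefinite constraints of degree $d$, we determine the worst-case multiplier degree up to a factor $1+6/d$ (Theorem 3.3). For a single Lorentz cone, quadratic multipliers suffice for every $n$ and $d$.
3. For every semialgebraic cone, nice or not, a relaxation built on a polynomial curve of multipliers attains the optimal value whenever that value is finite (Theorem 4.1). The attainment results [5, Theorems 3.3 and 3.4] require a constraint qualification.

The closest earlier work is that of Klep and Schweighofer [13, 14] on linear matrix inequalities. They obtained certificates with polynomial matrix multipliers without strict feasibility, together with exponential degree bounds. For affine $G$, a linear objective and the semidefinite cone, exactness at a finite degree is essentially due to them. The substitution in our Proposition 2.4(ii) adapts an idea from [13, Proposition 3.3.1]. What is new here is the characterization of the admissible cones and the treatment of nonlinear constraints, including the degree bounds.

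Polynomial multipliers also underlie the hierarchies of [9, 15, 24], whose general convergence theorems assume an Archimedean condition. Our proofs use the facial reduction of Borwein and Wolkowicz [4]. For conic *linear* programs, this technique leads to the extended duals of Ramana [23], Pataki [22], Liu and Pataki [17] and Hu [8]. Those duals consist of a chain of auxiliary systems, whereas $(\mathrm R_f^k)$ is a single polynomial inequality. We claim no advantage over them in size.

The paper is organized as follows. Section 2 fixes the notation and constructs certificates for the equations implicit in the constraints. Section 3 contains the characterization and the degree bounds. Section 4 treats general semialgebraic cones and SOS-convex programs, and ends with an example. Section 5 concludes.

## 2 Preliminaries and certificates for implicit equations

Throughout, $d$ is an even integer with $d\ge\max\{2,\deg G\}$. The degree of $f$ plays no role. Recall that $G$ is *$K$-convex* (respectively, *$K$-SOS-convex*) if $\langle\lambda,G\rangle$ is convex (respectively, SOS-convex) for every $\lambda\in K^\oplus$. A polynomial is *SOS-convex* if its Hessian equals $HH^\top$ for a polynomial matrix $H$. We write $\Sigma^2$ for the sums of squares. A nonnegative SOS-convex polynomial belongs to $\Sigma^2$ [7], [12, Corollary 2.1].

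The letter $C$ denotes positive constants that may change from line to line. They may depend on the data and on $\varepsilon$, but never on $x$ or $t$. For a subspace $V$ of the variable space $\mathbb R^n$, we identify $V^\perp$ with the space of linear forms vanishing on $V$.

Weak duality, $\sup(\mathrm R_f^k)\le\inf(\mathrm P_f)$, holds because $\langle\lambda(x),G(x)\rangle\le0$ on $\mathcal F$. By [5, Theorem 3.1, Corollary 3.2 and Theorem 3.3], equality holds for $k=0$ in each of the following cases:

- **(a)** $\Omega$ is closed, which is true in particular for a coercive objective;
- **(b)** $\mathcal U$ is a polytope and $K$ is polyhedral;
- **(c)** $G(x_0)\in-\operatorname{int}K$ for some $x_0$.

For $\lambda\in K^\oplus$, put $K_\lambda:=K\cap\lambda^\perp$.

**Definition 2.1** The cone $K$ is *nice* if $F^\oplus=K^\oplus+F^\perp$ for every face $F$ of $K$. It has *property* (H) if, for every $\lambda\in K^\oplus$, there are an integer $N\ge1$ and a constant $C$ such that
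$$\operatorname{dist}(\xi,\operatorname{span}K_\lambda)^N\le C\langle\lambda,\xi\rangle\|\xi\|^{N-1}\qquad\forall\xi\in K.\tag{1}$$
If the same $N$ works for all $\lambda$, we say that $K$ has *exponent* $N$. We denote by $\nu(K)$ the largest number of nonpolyhedral faces in a chain of faces of $K$.

The exponent in (1) can always be increased, so we take it even. Estimates of this type are familiar from the theory of error bounds [16, 18, 26]. The number $\nu(K)$ is the distance to polyhedrality of [19].

**Remark 2.1** Let $K$ be a symmetric cone, that is, the cone of squares of a Euclidean Jordan algebra of rank $\rho$ [6]. Examples are $S^\rho_+$ and the Lorentz cone, which has rank 2. The faces of $K$ are the cones of squares of the Peirce subalgebras of idempotents. Each is self-dual in its span, so $K$ is nice, and $\nu(K)\le\rho-1$.

Let $\lambda=a^2$ with $a\in K$. By the Peirce decomposition, the self-adjoint map $b\mapsto a\circ b$ has kernel $\operatorname{span}K_\lambda$. Hence every $w\in K_\lambda^\perp$ has the form $2a\circ b$, and
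$$b^2-tw+t^2\lambda=(b-ta)^2\qquad\forall t\in\mathbb R.\tag{2}$$
This gives $\langle w,\xi\rangle^2\le4\langle\lambda,\xi\rangle\langle b^2,\xi\rangle$ on $K$. Thus $K$ has exponent 2.

The first lemma extends (2) to other cones.

**Lemma 2.1** *If (1) holds with $N$ even and $w\in K_\lambda^\perp$, then there is $e\in K^\oplus$ such that $e-tw+t^N\lambda\in K^\oplus$ for all $t\in\mathbb R$.*

*Proof* Let $L:=K\cap(-K)$. The cone $K':=K\cap L^\perp$ is pointed, and $K=K'+L$. By (1) and Young's inequality, there is $C_0$ such that
$$|t\langle w,\xi\rangle|\le t^N\langle\lambda,\xi\rangle+C_0\|\xi\|\qquad\forall\xi\in K,\ t\in\mathbb R.$$
Choose $e\in L^\perp$ with $\langle e,\xi\rangle\ge C_0\|\xi\|$ on $K'$. Then $e-tw+t^N\lambda$ is nonnegative on $K'$. It vanishes on $L$, because $L\subset K_\lambda$. □

The next lemma describes a convex polynomial near its zero set. The proof of (iii) uses the integration argument of [7] and a sum-of-squares version of the quadratic lower bound in [1, Lemma 5].

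**Lemma 2.2** *Let $p$ be a convex polynomial of degree at most $d$ with $p(0)=0$ and $\nabla p(0)=0$. Then $Z:=p^{-1}(0)$ is a subspace, and the following hold for every $\ell\in Z^\perp$.*

*(i) For each $\varepsilon>0$ there is $C$ with $\ell\le\varepsilon+Cp$.*

*(ii) There is $C$ with $t\ell(x)\le1+C(1+t^d)p(x)$ for all $t,x$. In particular, $\min\{1,\ell^d\}\le C'p$ for some $C'$.*

*(iii) If $p$ is SOS-convex, then $C+C(1+t^d)p(x)-t^2\ell(x)^2$ is a sum of squares in $(t,x)$ for some $C$.*

*Proof* The set $Z$ is convex and contains $0$. If $z\in Z$, then $p$ vanishes on $[0,z]$, hence on $\mathbb Rz$. So $Z$ is a subspace. Moreover, $0\le p(x+tz)\le\frac12p(2x)$ for all $t$, so $p$ is invariant under translations by $Z$.

(i) Choose $\eta>0$ such that $\ell\le\varepsilon$ on the ball of radius $\eta$. On the orthogonal complement of $Z$, convexity gives $p(x)\ge c\|x\|$ for $\|x\|\ge\eta$, with some $c>0$. The claim follows.

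(ii) On $[0,1]$, the polynomial $t\mapsto p(tx)$ takes values in $[0,p(x)]$. Its coefficients are therefore at most $Cp(x)$ in absolute value, and so $p(tx)\le C(1+t^d)p(x)$ for all $t$. Now apply (i) at the point $tx$. For the last assertion, take $t=2/\ell(x)$ when $\ell(x)\neq0$.

(iii) Write $g\preceq g'$ if $g'-g$ is a sum of squares, and let $\nabla^2p=HH^\top$. For a fixed point $a$, expand $H(a+\tau h)^\top h=\sum_{i<d/2}\tau^iv_i(h)$, where $v_i$ is homogeneous of degree $i+1$. The matrix with entries $\int_0^1(1-\tau)\tau^{i+j}\,d\tau$ is positive definite. Taylor's formula therefore gives $c>0$ with
$$c\sum_i\|v_i(h)\|^2\preceq p(a+h)-p(a)-\langle\nabla p(a),h\rangle\preceq C\sum_i\|v_i(h)\|^2 .$$
Taking $a=0$ and using $t^{2i+2}\preceq1+t^d$, we obtain $0\preceq p$ and
$$p(tx)\preceq C(1+t^d)p(x).\tag{3}$$
Keeping only $v_0$ on the left, we obtain $q_a\preceq p$, where $q_a$ is a $Z$-invariant quadratic with Hessian $2c\nabla^2p(a)$. The common kernel of the matrices $\nabla^2p(a)$, $a\in\mathbb R^n$, is $Z$. Hence a suitable average $q$ of finitely many $q_a$ has a Hessian with kernel $Z$.

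For suitable $C_1,C_2>0$, the quadratic $C_1+C_2q-\ell^2$ is nonnegative. Thus $\ell^2\preceq C_1+C_2p$. Substitute $tx$ for $x$ and use (3). □

We now set up facial reduction. After a translation, which does not affect $(\mathrm R_f^k)$, we may assume that $0\in\mathcal F$. Write
$$G=B-A,\qquad A(x):=-G(0)-DG(0)x .$$
Then $A(0)\in K$, and $K$-convexity gives $B(x)\in K$ for all $x$. Consequently,
$$0\le\langle\lambda,A(x)\rangle+\langle\lambda,G(x)\rangle\qquad\forall\lambda\in K^\oplus,\ x\in\mathbb R^n.\tag{4}$$
Starting from $K_0:=K$, define recursively
$$V_j:=\{x:B(x)\in K_j,\ A(x)\in\operatorname{span}K_j\},\qquad\Gamma_{j+1}:=\{\lambda\in K^\oplus:\langle\lambda,A\rangle=0\text{ on }V_j\}.$$
Then choose $\lambda_{j+1}\in\operatorname{ri}\Gamma_{j+1}$ and put $K_{j+1}:=K_{\lambda_{j+1}}=K\cap\Gamma_{j+1}^\perp$. By induction, the sets $K_j$ and $V_j$ decrease with $j$.

We have $\mathcal F\subset V_j$ for all $j$. This is clear for $j=0$. If $x\in\mathcal F\cap V_j$, then $\lambda_{j+1}$ annihilates $A(x)=B(x)+(-G(x))$. Both summands lie in $K$, so both lie in $K_{j+1}$, and $x\in V_{j+1}$. In particular, $A(0)\in K_j$ for all $j$.

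For $j\ge1$, put $p_j:=\langle\lambda_j,B\rangle$, $Z_j:=p_j^{-1}(0)$ and $z_j:=\langle\lambda_j,A\rangle$. Lemma 2.2 applies to $p_j$, and
$$p_j=\langle\lambda_j,G\rangle+z_j,\qquad z_j\in V_{j-1}^\perp.\tag{5}$$
Since $V_j=Z_j\cap\{x:DG(0)x\in\operatorname{span}K_j\}$, each $V_j$ is a subspace, and
$$V_0^\perp=\{\langle w,G\rangle:w\in K^\perp\},\qquad V_j^\perp=Z_j^\perp+\{\langle w,A\rangle:w\in K_j^\perp\}\quad(j\ge1).\tag{6}$$
We call the elements of the last two summands the forms of the *first kind* and of the *second kind* at step $j$.

Let $\kappa$ be the least index for which $K_\kappa$ is polyhedral or $V_{\kappa+1}=V_\kappa$. Then $V_0\supsetneq\dots\supsetneq V_\kappa$, so $K_0,\dots,K_{\kappa-1}$ are distinct nonpolyhedral faces. Therefore
$$\kappa\le r:=\min\{\nu(K),n-1\}\qquad\text{unless }V_\kappa=\{0\}.\tag{7}$$

**Proposition 2.3** (Exactness modulo implicit equations) *Let $K$ be nice and let $\mu<\inf(\mathrm P_f)$ be a real number. Then there are $u\in\mathcal U$, $\lambda\in K^\oplus$ and $\ell\in V_\kappa^\perp$ such that*
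$$f(\cdot,u)+\langle\lambda,G\rangle+\ell-\mu\in\mathcal P .\tag{8}$$
*If $V_\kappa=\{0\}$, one can take $\ell=0$.*

*Proof* Put $V:=V_\kappa$, and suppose first that $V=\{0\}$. Then $\mathcal F=\{0\}$. Let $(y^i,z^i)$ be a convergent sequence in $\Omega$, with corresponding points $x^i$. If $\theta_i:=\|x^i\|^{-1}\to0$ along a subsequence, then $K$-convexity gives $G(\theta_ix^i)\in\theta_iz^i-K$. In the limit we get a feasible unit vector, which is impossible. So the $x^i$ are bounded, $\Omega$ is closed, and (a) applies.

Now let $V\neq\{0\}$. By Sion's minimax theorem [25], there is $u\in\mathcal U$ such that $\varphi:=f(\cdot,u)$ satisfies $\inf_{\mathcal F}\varphi=\inf(\mathrm P_f)$. Put $F:=K_\kappa$ if this face is polyhedral, and $F:=K_{\kappa+1}$ otherwise. In both cases $A$ and $B$ map $V$ into $\operatorname{span}F$. Since $K\cap\operatorname{span}F=F$, the restriction $G|_V$ is $F$-convex, and $\mathcal F=\{x\in V:G(x)\in-F\}$.

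If $F$ is not polyhedral, we claim that $A(V)$ meets $\operatorname{ri}F$. Otherwise, separation in $\operatorname{span}F$ gives a nonzero $w\in F^\oplus\cap\operatorname{span}F$ with $\langle w,A\rangle\le0$ on $V$. As $V$ is a subspace and $A(0)\in F$, it follows that $\langle w,A\rangle=0$ on $V$. By niceness, $w=\lambda'+w'$ with $\lambda'\in K^\oplus$ and $w'\in F^\perp$. Then $\lambda'\in\Gamma_{\kappa+1}\subset F^\perp$, which forces $w=0$. This proves the claim.

In this case take $\hat x\in V$ with $A(\hat x)\in\operatorname{ri}F$. Since $B(t\hat x)=O(t^2)$, for small $t>0$ we have
$$-G(t\hat x)=(1-t)A(0)+t\big(A(\hat x)-B(t\hat x)/t\big)\in\operatorname{ri}F.$$

Hence either (b), or (c) in the space $\operatorname{span}F$, applies to the minimization of $\varphi$ subject to $x\in V$ and $G(x)\in-F$. It gives $\lambda\in F^\oplus$ such that $\psi:=\varphi+\langle\lambda,G\rangle-\mu\ge0$ on $V$. By niceness we may take $\lambda\in K^\oplus$, so that $\psi$ is convex on $\mathbb R^n$.

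The function $x\mapsto\inf_{v\in V}\psi(x+v)$ is convex, finite and $V$-invariant, and it is nonnegative at $0$. If $-\ell$ is a subgradient of it at $0$, then $\ell\in V^\perp$ and (8) holds. □

It remains to remove $\ell$ from (8). Let $\mathcal N_D$ be the set of linear forms $\ell$ for which there are an affine function $E$ and a polynomial curve $\Lambda:\mathbb R\to K^\oplus$ of degree at most $D$ such that
$$t\ell(x)\le E(x)+\langle\Lambda(t),G(x)\rangle\qquad\forall t\in\mathbb R,\ x\in\mathbb R^n.\tag{9}$$
Adding certificates and rescaling $t$ shows that $\mathcal N_D$ is a linear space.

**Proposition 2.4** (Certificates for implicit equations) *Suppose that (1) holds for $\lambda_1,\dots,\lambda_\kappa$ with an even $N$, and let $\bar d:=\max\{N,d\}$.*

*(i) For $0\le j\le\kappa$ one has $V_j^\perp\subset\mathcal N_{\bar d^{\,j}}$. The forms of the second kind at step $j\ge1$ lie in $\mathcal N_{N\bar d^{\,j-1}}$.*

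*(ii) If $D\ge2$ is even, $\ell\in\mathcal N_D$ and $q$ is a polynomial, then $(q\ell)^D\le\langle\lambda,G\rangle$ on $\mathbb R^n$ for some $\lambda\in\mathcal K_{D(1+\deg q)}$.*

*Proof* (i) For $j=0$, use (6) and $\Lambda(t)=tw$. Let $j\ge1$. By (5) and induction, $z_j$ satisfies (9) with some $E'$ and some $\Lambda'$ of degree at most $\bar d^{\,j-1}$.

Let $\ell$ be of the first kind. By Lemma 2.2(ii) and (5), with $c(t):=C(1+t^d)$,
$$t\ell\le1+\langle c(t)\lambda_j,G\rangle+c(t)z_j\le1+E'+\big\langle c(t)\lambda_j+\Lambda'(c(t)),G\big\rangle .$$

Let $\ell=\langle w,A\rangle$ be of the second kind, and let $\Lambda_0(t):=e-tw+t^N\lambda_j$ be the curve of Lemma 2.1. By (4),
$$t\ell\le\langle e,A\rangle+t^Nz_j+\langle\Lambda_0(t),G\rangle\le\langle e,A\rangle+E'+\big\langle\Lambda_0(t)+\Lambda'(t^N),G\big\rangle.\tag{10}$$
The two curves obtained have degrees at most $d\,\bar d^{\,j-1}$ and $N\bar d^{\,j-1}$, respectively.

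(ii) The mapping $\Lambda^h(\alpha,\beta):=\beta^D\Lambda(\alpha/\beta)$ is a form of degree $D$. It takes values in $K^\oplus$, because $D$ is even and $K^\oplus$ is closed. By (9),
$$\alpha\beta^{D-1}\ell\le\beta^DE+\langle\Lambda^h(\alpha,\beta),G\rangle\qquad\forall\alpha,\beta\in\mathbb R.$$
Substitute $\alpha=q(1+E)$ and $\beta=q\ell$. The left side becomes $(1+E)(q\ell)^D$, and the terms containing $E$ cancel. □

## 3 Exact conic relaxations with polynomial multipliers

We begin with the characterization. Statement (iii) shows that its necessity part already follows from homogeneous linear problems.

**Theorem 3.1** (Qualification-free exact conic relaxation) *For a closed convex cone $K\subset\mathbb R^m$, the following statements are equivalent.*

*(i) $K$ is nice and has property (H).*

*(ii) For every $n$ and every $K$-convex polynomial mapping $G$ on $\mathbb R^n$ with $\mathcal F\ne\emptyset$, there is $k$ such that*
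$$\inf(\mathrm P_f)=\sup(\mathrm R_f^k)\qquad\text{for all }\mathcal U\text{ and }f.$$

*(iii) For every subspace $L\subset\mathbb R^m$ and every $w\in(K\cap L)^\oplus$, some relaxation $(\mathrm R_f^k)$ of the problem $\inf_{z\in L}\{\langle w,z\rangle:z\in K\}$ is feasible.*

*If $K$ is nice and has an even exponent $N$, and $r=\min\{\nu(K),n-1\}$, then in (ii) one can take $k=0$ for $r=0$, and*
$$k=N\max\{N,d\}^{r-1}\qquad\text{for }r\ge1.\tag{11}$$

*Proof* [(i) ⇒ (ii)] Call a polynomial $h$ *$k$-negligible* if, for every $\varepsilon>0$, there is $\lambda\in\mathcal K_k$ with $h\le\varepsilon+\langle\lambda,G\rangle$ on $\mathbb R^n$. These polynomials form a convex cone. Moreover, $h$ is $k$-negligible if, for every $\varepsilon>0$, it is bounded above by $\varepsilon$ plus a $k$-negligible polynomial.

By weak duality and Proposition 2.3, the case $V_\kappa=\{0\}$ is settled with $k=0$. In the other cases it suffices to show that every form in $V_\kappa^\perp$ is $k$-negligible. For $\kappa=0$, this holds with $k=0$ by (6).

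Let $\kappa\ge1$. Take $N$ as in Proposition 2.4 and put $k:=N\bar d^{\,\kappa-1}$. Since $\ell\le\varepsilon+C\ell^k$, Proposition 2.4(ii) shows that every $\ell\in\mathcal N_k$ is $k$-negligible. By Proposition 2.4(i), this covers $z_\kappa$ and the forms of the second kind at step $\kappa$. A form $\ell$ of the first kind satisfies
$$\ell\le\varepsilon+C\langle\lambda_\kappa,G\rangle+Cz_\kappa\tag{12}$$
by Lemma 2.2(i) and (5), so it is $k$-negligible too. This proves (ii), and (7) gives (11).

[(ii) ⇒ (iii)] Take $G(z)=-z$ on $L$ and $\mathcal U=\{0\}$. The optimal value is $0$, so an exact relaxation is feasible.

[(iii) ⇒ (i)] For given $L$ and $w$, statement (iii) provides $c\ge0$ and a polynomial mapping $\lambda:L\to K^\oplus$, of some degree $k$, such that
$$\langle\lambda(z),z\rangle\le\langle w,z\rangle+c\qquad\forall z\in L.\tag{13}$$

We first prove niceness. Let $F\ne\{0\}$ be a face and $w\in F^\oplus$. Put $L:=\operatorname{span}F$, and let $\pi$ be the orthogonal projection onto $L$. There are $\eta>0$ and a nonempty relatively open cone $Q\subset L$ such that $z+h\in F$ whenever $z\in Q$, $h\in L$ and $\|h\|\le\eta\|z\|$. Hence
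$$\eta\|z\|\,\|\pi\lambda(z)\|\le\langle\lambda(z),z\rangle\le\|w\|\|z\|+c\qquad\forall z\in Q.$$
The polynomial mapping $\pi\lambda$ is thus bounded, and hence constant, on every ray of $Q$. It equals $\pi\lambda(0)$ on $Q$, and so on $L$. Now (13) says that $\langle w-\lambda(0),\cdot\rangle$ is bounded below on $L$. Therefore $w\in\lambda(0)+F^\perp$, and $K$ is nice.

To prove (H), let $\lambda_0\in K^\oplus$ be a unit vector, $L:=\lambda_0^\perp$ and $w\in K_{\lambda_0}^\perp$. Take $\xi\in K$ with $\|\xi\|=1$ and $\delta:=\langle\lambda_0,\xi\rangle>0$. For $T\ge1$, the point $z:=T(\xi-\delta\lambda_0)$ lies in $L$ and has norm at most $T$. Since $\langle\lambda(z),\xi\rangle\ge0$, we have $\langle\lambda(z),z\rangle\ge-C\delta T^{k+1}$. So (13) yields
$$\langle w,\xi\rangle\ge-\delta\|w\|-c/T-C\delta T^k .$$
The choice $T=\delta^{-1/(k+1)}$ gives $\langle w,\xi\rangle\ge-C\delta^{1/(k+1)}$, with $C$ independent of $\xi$. Applying this to the vectors of a basis of $K_{\lambda_0}^\perp$ and to their negatives, we obtain (1). □

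**Corollary 3.2** (Semialgebraic cones) *A closed convex semialgebraic cone $K$ satisfies Theorem 3.1(ii) if and only if it is nice. In that case $k$ can be chosen to depend only on $K$ and $d$. One can take $k=0$ for polyhedral cones, $k=2$ for Lorentz cones, and $k=2d^{\rho-2}$ for symmetric cones of rank $\rho\ge2$.*

*Proof* On the compact set $\{\xi\in K:\|\xi\|=1\}$, the function $\operatorname{dist}(\cdot,\operatorname{span}K_\lambda)$ vanishes wherever $\langle\lambda,\cdot\rangle$ does. So (1) is the Łojasiewicz inequality. Its exponent is bounded in terms of the dimension and the degrees of the polynomials describing the set and the two graphs [2]. These degrees are bounded independently of $\lambda$. Now apply Theorem 3.1 and Remark 2.1. □

**Remark 3.1** Hyperbolicity cones, and in particular spectrahedral cones, are amenable [20] and hence nice [18]. So Corollary 3.2 applies to them.

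Neither half of Theorem 3.1(i) is automatic. A cone with a nonexposed face is not nice [21]. The exponential cone $\operatorname{cl}\{(a,b,c):b>0,\ c\ge b\exp(a/b)\}$ violates (1) for $\lambda=(0,0,1)$, as the points $(-1,b,b\exp(-1/b))$ with $b\downarrow0$ show.

For cones of exponent 2, the bound (11) is $2d^{r-1}$. We now remove the factor 2 asymptotically in $d$, and show that the remaining term is necessary.

**Theorem 3.3** (Degree of the multipliers) *Let $r=\min\{\nu(K),n-1\}$.*

*(i) If $K$ is nice, has exponent 2, and $r\ge2$, then Theorem 3.1(ii) holds with*
$$k=d^{r-1}+6d^{r-2}.$$

*(ii) Let $K=S^\rho_+$ and $r=\min\{\rho,n\}-1\ge1$. There are a $K$-SOS-convex mapping $G$ of degree at most $d$ and a linear objective such that $\inf(\mathrm P_f)=0$, while $(\mathrm R_f^k)$ is infeasible for every $k<\max\{2,d^{r-1}\}$.*

*Proof* (i) If $V_\kappa=\{0\}$, $\kappa\le1$ or $d\le6$, the proof of Theorem 3.1 already gives this bound. So let $2\le\kappa\le r$ and $d\ge8$. We show that every form in $V_\kappa^\perp$ is $k$-negligible for $k:=(d+6)d^{\kappa-2}$.

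Let $M$ be the least odd integer with $M\ge d/4$. Then $M\le d/4+3/2$, so
$$1\le d/M\le4,\qquad2M+1\le d+4,\qquad3(M+1)\le d+6.\tag{14}$$
Put $\omega:=1+\|x\|^2$, $\sigma:=\omega^{d/2+2}$, $p:=p_{\kappa-1}$ and $z:=z_\kappa$.

*Step 1: $\sigma p$ is $k$-negligible.* By (5), $\sigma p=\langle\sigma\lambda_{\kappa-1},G\rangle+\sigma z_{\kappa-1}$, and $\deg\sigma=d+4\le k$. If $\kappa=2$, the last term is $k$-negligible by (6). If $\kappa\ge3$, then $z_{\kappa-1}\in\mathcal N_D$ with $D=d^{\kappa-2}$. By Proposition 2.4(ii), $(\sigma z_{\kappa-1})^D$ is $(d+5)D$-negligible, and hence so is $\sigma z_{\kappa-1}$.

*Step 2: every polynomial $h$ with $|h|\le C\omega^{(M+1)/2}|z|^M$ is $k$-negligible.* Write $z=a+b$, where $a$ and $b$ are of the first and second kind at step $\kappa-1$. Then $|h|\le C(X_a+X_b)$, where
$$X_a:=\omega^{(M+1)/2}|a|^M,\qquad X_b:=\omega^{(M+1)/2}|b|^M.$$
By Lemma 2.2(ii), $\min\{1,a^d\}\le Cp$. At points where $|a|\le1$, (14) gives
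$$X_a\le\varepsilon+CX_a^{d/M}\le\varepsilon+C\sigma a^d\le\varepsilon+C\sigma p.$$
At points where $|a|>1$, it gives $X_a\le C\omega^{M+1/2}\le C\sigma\le C\sigma p$.

Next, let $D':=\max\{2d^{\kappa-2},M+1\}$. This number is even, $b\in\mathcal N_{D'}$, and
$$X_b\le|\omega b|^M\le\varepsilon+C(\omega b)^{D'}.$$
By Proposition 2.4(ii), $(\omega b)^{D'}$ is $3D'$-negligible, and $3D'\le k$. Together with Step 1, this proves the claim.

*Step 3: the forms at step $\kappa$.* By Step 2, $z^{M+1}$ is $k$-negligible, and hence so is $z$. By (12), so are the forms of the first kind.

Let $\ell=\langle w,A\rangle$ be of the second kind. Take $e$ as in (10), and put $E:=\langle e,A\rangle$, $Y:=1+E$ and $y:=4Yz$. Homogenizing the first inequality in (10), with $N=2$, gives
$$\alpha\beta\ell\le\beta^2E+\alpha^2z+\langle\beta^2e-\alpha\beta w+\alpha^2\lambda_\kappa,G\rangle .$$
Substitute $\alpha=2Y$ and $\beta=\ell$, and use $\ell^2E\le\ell^2Y$. We obtain
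$$Y(\ell^2-y)\le\langle\lambda,G\rangle\qquad\text{for some }\lambda\in\mathcal K_2 .$$
Since $M$ is odd, the polynomial $\sum_{i=0}^{M-1}\ell^{2i}y^{M-1-i}$ is nonnegative. Its degree is at most $2M-2$. Multiplying by it, we get $Y(\ell^{2M}-y^M)\le\langle\lambda',G\rangle$ with $\lambda'\in\mathcal K_{2M}$.

By (4), we also have $-E\ell^{2M}\le\langle\ell^{2M}e,G\rangle$. Adding the two inequalities yields
$$\ell^{2M}\le Yy^M+\langle\lambda'+\ell^{2M}e,G\rangle .$$
Here $2M\le k$, and $Yy^M=4^MY^{M+1}z^M$ is $k$-negligible by Step 2. Hence $\ell^{2M}$ is $k$-negligible, and so is $\ell$.

(ii) By adding an identity block to $-G$ or unused variables, we may assume that $\rho=n=r+1$. We use a chain of constraints in the spirit of Sturm's example [26]. In the variables $(x_1,\dots,x_r,y)$, and with $x_0:=0$, let
$$-G:=\operatorname{diag}\left(x_0-x_1^d,\ \dots,\ x_{r-2}-x_{r-1}^d,\ \begin{pmatrix}x_{r-1}&x_r\\x_r&y\end{pmatrix}\right).$$
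For $r=1$ only the last block is present. This mapping is $K$-SOS-convex, and $\mathcal F=\{x=0,\ y\ge0\}$. The objective $-x_r$ has optimal value $0$.

Suppose that $-x_r+\langle\lambda,G\rangle-\mu\ge0$ with $\lambda\in\mathcal K_k$, and put $c:=|\mu|+1$. For large $T$, take $x_r=c$ and $y=T$. If $r\ge2$, take also $x_{r-1}=c^2/T$, and $x_{i-1}=x_i^d$ for $2\le i\le r-1$.

At this point, $-G$ becomes positive semidefinite when $\delta:=(c^2/T)^{d^{r-1}}$ is added to its $(1,1)$ entry. Therefore
$$1\le c+\mu\le\langle\lambda,G\rangle\le\delta\lambda_{11}.$$
The point has norm $O(T)$, so $\deg\lambda_{11}\ge d^{r-1}$. Being nonconstant and nonnegative, $\lambda_{11}$ also has degree at least 2. □

## 4 Extensions and applications of the exact relaxations

This section treats attainment, cones that are not nice, and semidefinite programming (SDP) formulations.

### 4.1 Exact relaxations with attainment for semialgebraic cones

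The supremum in $(\mathrm R_f^k)$ need not be attained for any $k$. For instance, for $\inf\{x:x^2\le0\}$, no polynomial $x+\lambda(x)x^2$ is nonnegative. We therefore let the multiplier depend on an auxiliary parameter instead. Consider the conic problem
$$\begin{aligned}\sup\ \ &\mu\\ \text{s.t.}\ \ &t^k\big(f(x,u)-\mu\big)+\langle\Lambda(t),G(x)\rangle+\gamma t^{k+1}(1+\|x\|^2)\ge0\quad\forall(t,x)\in[0,1]\times\mathbb R^n,\\&u\in\mathcal U,\quad\gamma\ge0,\quad\Lambda:[0,1]\to K^\oplus\text{ polynomial of degree at most }k+1.\end{aligned}\tag{$\mathrm Q_f^k$}$$
This is a finite-dimensional counterpart of sequential multiplier conditions such as those of [10].

**Theorem 4.1** (Exact conic relaxation with attainment) *Let $K$ be a closed convex semialgebraic cone. There is $k$, depending only on $K$, $n$ and $d$, such that*
$$\inf(\mathrm P_f)=\max(\mathrm Q_f^k)$$
*for every feasible problem $(\mathrm P_f)$ with $\deg G\le d$ and finite optimal value.*

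*Proof* For weak duality, take $x\in\mathcal F$, divide the constraint by $t^k$, and let $t\downarrow0$.

Let $\mu:=\inf(\mathrm P_f)$. By Sion's theorem, $\mu=\inf_{\mathcal F}f(\cdot,u)$ for some $u\in\mathcal U$. By the sandwich theorem of convex analysis, there is an affine function $a$ with $a\le f(\cdot,u)-\mu$ on $\mathbb R^n$ and $a\ge0$ on $\mathcal F$.

Put $\omega:=1+\|x\|^2$. For $\delta>0$, the function $a+\delta\omega$ is coercive and at least $\delta$ on $\mathcal F$. By (a), the closed convex set
$$\{\lambda\in K^\oplus:a+\delta\omega+\langle\lambda,G\rangle\in\mathcal P\}$$
is nonempty. Let $\lambda(\delta)$ be its element of least norm.

By quantifier elimination [3], $\lambda(\delta)$ is a semialgebraic function jointly of $\delta$ and the coefficients of $a$ and $G$. Hence there is $\Delta$, depending only on $K,n,d$, such that for fixed $a$ and $G$ the graph of each coordinate $\lambda_i(\cdot)$ lies on a plane algebraic curve of degree at most $\Delta$.

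By the Newton–Puiseux theorem, for small $\delta>0$ each coordinate is a convergent Puiseux series whose ramification index and pole order are at most $\Delta$. Put $b:=\Delta!$ and $k:=b\Delta$. Then
$$\lambda(\tau^b)=L(\tau)+O(\tau)\qquad(\tau\downarrow0),$$
where $L$ is a polynomial in $1/\tau$ of degree at most $k$, with coefficients in $\operatorname{span}K^\oplus$.

Fix $e\in\operatorname{ri}K^\oplus$. For large $C$ and all $\tau$ in some interval $(0,\tau_0]$ with $\tau_0\le1$, the vector $L(\tau)+C\tau e-\lambda(\tau^b)$ lies in $K^\oplus$ and has norm $O(\tau)$. By (4), its inner product with $G$ is at least $-C'\tau\omega$. Thus $L(\tau)+C\tau e\in K^\oplus$, and
$$f(\cdot,u)-\mu+\langle L(\tau)+C\tau e,G\rangle+(C'+1)\tau\omega\ge0 .$$
Put $\tau=\tau_0t$ and multiply by $t^k$. This gives a feasible point of $(\mathrm Q_f^k)$ with value $\mu$, where $\Lambda(t)=t^k\big(L(\tau_0t)+C\tau_0te\big)$. The conditions at $t=0$ follow by continuity. □

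### 4.2 Applications to conic robust SOS-convex polynomial programs

Let $K$ be a symmetric cone. For even $k$, let $\mathcal S_k\subset\mathcal K_k$ be the cone of finite sums of Jordan squares of polynomial mappings of degree at most $k/2$, as in [15]. For $K=S^\rho_+$, these are the SOS matrix polynomials. Consider
$$\sup_{(u,\lambda,\mu)}\big\{\mu:f(\cdot,u)+\langle\lambda,G\rangle-\mu\in\Sigma^2,\ u\in\mathcal U,\ \lambda\in\mathcal S_k,\ \mu\in\mathbb R\big\}.\tag{$\mathrm S_f^k$}$$
The cone $\mathcal S_k$ is a linear image of a semidefinite cone, and the degree of the sum of squares is bounded by the data and $k$. So $(\mathrm S_f^k)$ is an SDP problem when $\mathcal U$ is a spectrahedron.

For SOS-convex matrix inequalities, exactness of the lowest-order *moment* relaxation is known [9]. The next theorem concerns the sum-of-squares side, where a gap can occur. It gives exactness of the optimal value in the settings of [5, Theorems 4.3 and 4.5] without their closedness assumption.

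**Theorem 4.2** (Qualification-free exact SDP relaxation) *Let $K$ be a symmetric cone of rank $\rho$, and put $r:=\min\{\rho,n\}-1$. Let $G$ be $K$-SOS-convex with $\mathcal F\ne\emptyset$, and let $f(\cdot,u)$ be SOS-convex for every $u\in\mathcal U$. Then*
$$\inf(\mathrm P_f)=\sup(\mathrm S_f^k)\qquad\text{for }k=2(d-1)d^{\,r}.$$

*Proof* Let $\mu<\inf(\mathrm P_f)$. The polynomial in (8) is nonnegative and SOS-convex, so it is a sum of squares. Since $K$ has interior points, $V_0^\perp=\{0\}$. We are therefore done if $\kappa=0$ or $V_\kappa=\{0\}$, and we may assume that $1\le\kappa\le r$.

We claim that for every $j\le\kappa$ and $\ell\in V_j^\perp$, the polynomial
$$\Phi(t,x):=E(x)+\langle\Lambda(t),G(x)\rangle-t\ell(x)\tag{15}$$
is a sum of squares in $(t,x)$ for some polynomial $E$ of degree at most $2d-2$ and some sum $\Lambda$ of Jordan squares of polynomial curves of degree at most $d^j/2$. This is trivial for $j=0$.

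Let $j\ge1$. By (6), $\ell=\ell_0+\langle w,A\rangle$ with $\ell_0\in Z_j^\perp$ and $w\in K_j^\perp$. Thus $\ell=h-\langle w,G\rangle$, where $h:=\ell_0+\langle w,B\rangle$. Since $B(Z_j)\subset K_j$, the polynomial $h$ vanishes on $Z_j$. Hence $h=\sum_i\ell_ig_i$ with $\ell_i\in Z_j^\perp$ and $\deg g_i\le d-1$.

Let $\Lambda_0(t)=e-tw+t^2\lambda_j$ be the square given by (2). Put
$$c(t):=C(1+t^d),\qquad\tilde c(t):=t^2+c(t),\qquad E_0:=C+\sum_ig_i^2-\langle e,G\rangle.$$
By (5),
$$\begin{aligned}E_0+\langle\Lambda_0(t)+c(t)\lambda_j,G\rangle-t\ell+\tilde c(t)z_j={}&t^2p_j+\sum_i\big(g_i^2-t\ell_ig_i+t^2\ell_i^2\big)\\&+\Big(C+c(t)p_j-t^2\sum_i\ell_i^2\Big).\end{aligned}$$
For large $C$, the right side is a sum of squares by Lemma 2.2(iii). Add the certificate (15) for $z_j\in V_{j-1}^\perp$, evaluated at $\tilde c(t)$ in place of $t$. This cancels $\tilde c(t)z_j$ and proves the claim.

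Now let $\ell$ be the form in (8), and put $D:=d^\kappa$. The polynomial $\Phi$ has degree at most $D$ in $t$, so $\beta^D\Phi(\alpha/\beta,x)$ is a sum of squares in $(\alpha,\beta,x)$. Substituting $\alpha=1+E$ and $\beta=\ell$ gives
$$\langle\lambda',G\rangle-\ell^D\in\Sigma^2\qquad\text{for some }\lambda'\in\mathcal S_{(2d-2)D}.$$
For $\varepsilon>0$ and large $C$, the polynomial $\varepsilon-\ell+C\ell^D$ is a nonnegative univariate polynomial in $\ell$, so it lies in $\Sigma^2$. Combining these two facts with (8), we obtain
$$f(\cdot,u)+\langle\lambda+C\lambda',G\rangle-(\mu-\varepsilon)\in\Sigma^2.$$
The theorem follows by weak duality. □

We finish with a robust problem in which quadratic multipliers close a finite gap.

**Example 4.1** Let $\mathcal U$ be the unit disc in $\mathbb R^2$, let $K=S^2_+$, and put
$$f(x,u):=(x_2-1)^2+u_1x_1+u_2x_2,\qquad G(x):=-\begin{pmatrix}-x_1^4&x_2\\x_2&x_3\end{pmatrix}.$$
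Then $\mathcal F=\{x_1=x_2=0,\ x_3\ge0\}$ and $\inf(\mathrm P_f)=1$.

A constant multiplier must satisfy $\lambda_{22}=0$, since otherwise the Lagrangian is unbounded below in $x_3$. Hence $\lambda_{12}=0$, and
$$\sup(\mathrm R_f^0)=\max_{|u_2|\le1}\big(u_2-u_2^2/4\big)=3/4 .$$
In particular, $\Omega$ is not closed.

Now take $u=0$, $v:=\big(-\frac{1+x_3}2,\,x_2\big)^\top$ and $\lambda:=Cvv^\top\in\mathcal S_2$. Then
$$f(x,0)+\langle\lambda(x),G(x)\rangle-\frac C{1+C}=(1+C)\Big(x_2-\frac1{1+C}\Big)^2+\frac C4(1+x_3)^2x_1^4 .$$
Letting $C\to\infty$, we get $\sup(\mathrm S_f^2)=\sup(\mathrm R_f^2)=1$.

## 5 Concluding remarks

Polynomial multipliers remove the closedness hypothesis of [5, Theorem 3.1] precisely for the nice cones with property (H). For the semidefinite cone and $r\ge2$, the least multiplier degree that always suffices lies between $d^{r-1}$ and $d^{r-1}+6d^{r-2}$. Curves of multipliers give exactness with attainment for all semialgebraic cones.

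Some questions remain open. We have not determined the second-order term of the optimal degree. The degree in Theorem 4.2 exceeds the lower bound of Theorem 3.3(ii) by a factor of up to $2d^2$, and we do not know whether sum-of-squares certificates really need a higher degree than nonnegativity certificates. Finally, the exponential cone is covered by neither Theorem 3.1(ii) nor Theorem 4.1, and it would be useful to find a natural class of nonpolynomial multipliers for it.
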